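# Embed Less, Sample Exactly: Optimal Query Bounds for Discrete Sampling with Universal Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a combinatorial solver are needed to sample from a distribution on $\{0,1\}^n$ given by an unnormalized weight function. The PAWS algorithm of Ermon, Gomes, Sabharwal and Selman adds $\Omega(n)$ variables to the model, and is accurate up to a constant factor outside a discarded tail. We determine the trade-off between the size of the embedding, the number of samples and the number of calls. Suppose that each call may use $K\le n$ weight thresholds, which takes $\lceil\log K\rceil$ added variables, and let $L=n/K$. Then $s\le 2^{n/10}$ samples take
$$\Theta\Big(\log n+s+\frac{L}{\log(2+L/s)}\Big)$$
calls in the black-box model. The upper bound gives every $s$-tuple its correct probability within a factor $1\pm\delta$, and does not depend on $\delta$. Using only parity constraints, we obtain *exact* independent samples with $O(\log n+sL/\log(2L))$ calls. For $K\le n^{1-\Omega(1)}$ and $s\le n/(16\log n)$ this is optimal too. Parity constraints are therefore as good as any hash family for one sample, but polynomially worse for many.

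## 1 Introduction

Hashing turns a search procedure into a sampler: one adds random constraints until few configurations remain, and asks a solver to list them. Each solver call may be expensive, so the main costs are the number of calls and the amount by which each call enlarges the original model.

For uniform distributions the method goes back to Jerrum, Valiant and Vazirani [2]. Bellare, Goldreich and Petrank [3] obtained exact uniformity with $n$-wise independent hashing and polynomially many NP queries. Samplers based on parity constraints [4, 5] are better suited to solvers, at the price of approximate uniformity. The best bound we know of in that line is due to Delannoy and Meel [6], who achieve a factor $1+\epsilon$ with $O(1/\epsilon+\log n\log(1/\epsilon))$ calls.

Ermon, Gomes, Sabharwal and Selman [1] treated general weights. Their algorithm PAWS rounds the weights and embeds the model in $n'=n+\Omega(n)$ dimensions, where the target becomes uniform. It makes one MAP query and $O(n'\log(n'/\delta))$ feasibility queries. Their main theorem says that, outside a failure event of probability $\delta$, a successful run has output probabilities within a constant factor of the target, except on a tail that is never output. Improving the factor enlarges the embedding and lowers the success rate.

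Later reductions to the unweighted case add variables for each weighted literal [7]. WeightGen [8] adds none, but its cost is polynomial in the ratio of the largest weight to the smallest positive one, which may be exponential. For estimating the partition function, WISH [9] uses $O(n\log n)$ MAP queries, and AdaWISH [10] skips many of them on favorable instances. A nearly logarithmic lower bound is known for unweighted counting with a solver that returns witnesses [11].

We strengthen the theorem of [1] in three ways.

* **Exactness without a large embedding.** With the same parity constraints, we remove the constant factor, the tail and the failure event. One sample costs $O(n/\log n)$ queries with no added variables. With $\lceil\log n\rceil$ added variables, $s$ samples cost $O(\log n+s)$ queries (Theorem 1).
* **The full trade-off.** We give matching upper and lower bounds for every embedding size and for up to exponentially many samples (Theorems 2 and 3).
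* **A limit of parity constraints.** With no added variables, $\sqrt n$ samples with a multiplicative guarantee on their joint law take $\Theta(n^{3/2}/\log n)$ parity queries. With more independent hash functions they take only $\Theta(n/\log n)$ queries (Theorem 4 and Corollary 5).

Several of our tools are borrowed. Geometric weight buckets come from [1], estimation by the deepest nonempty hash cell from Flajolet and Martin [12], and the bound for finding a maximum by unary tests from Gao et al. [13]. We use Bernoulli factories [14, 15] and the Bernoulli race [16]; Eden, Narayanan and Tětek [17] used a factory to make a near-uniform edge sampler exact. The Poisson view of sampling is developed in [18], and inclusion–exclusion is a standard way to analyze limited independence [19]. Our results are theoretical, and they count solver calls rather than the time spent inside the solver.

## 2 Setup and Problem Definition

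Let $\mathcal X=\{0,1\}^n$, and let $w:\mathcal X\to\mathbb Q_{\ge0}$ be not identically zero. The target is
$$p(x)=w(x)/Z,\qquad Z=\sum_x w(x).$$
We want $s$ independent samples, that is, one draw from $p^{\otimes s}$. Numerators and denominators of weights are at most $2^\beta$ for a known $\beta$. Logarithms are to base 2, and all implied constants are absolute. In running times, arithmetic operations and draws from explicit elementary distributions have unit cost.

**Definition 1.** A *$K$-query* is a list of at most $K$ *terms* $(t_j,C_j)$, with $t_j\ge0$ and $C_j\subseteq\mathcal X$. A configuration $x$ is *feasible* if $x\in C_j$ and $w(x)>t_j$ for some $j$. The oracle returns a feasible $x$ together with $w(x)$, or reports that there is none. In a *parity query*, each $C_j$ is an affine subspace of $\mathbb F_2^n$ from which some previously returned configurations may have been removed.

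The parameter $K$ measures the embedding. A $K$-query is a search over pairs $(x,y)$, where $y\in\{0,1\}^{\lceil\log K\rceil}$ selects the term. Conversely, consider any search over $\mathcal X\times\{0,1\}^d$ that imposes side constraints and requires $w(x)$ to exceed a threshold determined by $y$. It is a $2^d$-query. The queries of PAWS have this form. A $1$-query is a search in the original variables. Throughout,
$$1\le K\le n,\qquad L=n/K.$$

Our upper bounds hold whichever feasible configuration the oracle returns. For them we rescale $w$ so that
$$1/2<\max_x w(x)\le1. \tag{1}$$
This takes one MAP query, as in [1]. Alternatively, binary search over powers of two achieves it with $O(\log(2+\beta))$ $1$-queries. Section 3 counts the queries made after this step.

## 3 Sampling with a Small Embedding

We first bound $w$ from above by a coarse step function (Section 3.1). A random subset drawn according to this function can be listed with few queries (Section 3.2). We then thin the subset to undo the rounding, and extract samples from what remains (Section 3.3). The coarseness of the steps affects only the cost, and is optimized in Section 3.4.

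### 3.1 A Coarse Weight Envelope

**Definition 2.** Fix an integer $\Delta\ge1$. Put $\lambda=2^\Delta$, $m=\lceil n/\Delta\rceil$ and $N=\lceil(m+1)/K\rceil$. Let $t_j=\lambda^{-j-1}$ for $0\le j<m$, and let $t_m=0$. If $w(x)>0$, the *level* of $x$ is $j(x)=\min\{j:w(x)>t_j\}$ and its *envelope* is $g(x)=\lambda^{-j(x)}$. Otherwise $g(x)=0$.

Note that $N\le 3+L/\Delta$.

**Lemma 1.** *We have $w\le g\le1$ and $\sum_x g(x)\le2\lambda Z$.*

*Proof.* The first claim follows from (1) and the minimality of $j(x)$. At levels $j<m$ we have $g(x)<\lambda w(x)$, and at level $m$ we have $g(x)\le2^{-n}$. So the sum is at most $\lambda Z+1$, and $\lambda Z>1$ by (1). ∎

### 3.2 Embed: Searching $K$ Levels at a Time

**Lemma 2.** *Let $C_0\supseteq\dots\supseteq C_m$ and $Y=\{x:w(x)>0,\ x\in C_{j(x)}\}$. Then $Y$ is the union of the feasible sets of $N$ $K$-queries, and it can be listed with $N+|Y|$ queries. These are parity queries if the $C_j$ are affine.*

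*Proof.* Each $x\in Y$ satisfies the term $(t_{j(x)},C_{j(x)})$. Conversely, if $x$ satisfies $(t_j,C_j)$, then $j(x)\le j$, so $x\in C_j\subseteq C_{j(x)}$. Divide the $m+1$ terms among $N$ queries. Repeat each query, excluding all configurations found so far, until it is infeasible. ∎

**Definition 3.** A *sketch* consists of a uniformly random affine map $h(x)=Ax+c$ over $\mathbb F_2$ with $n+m\Delta$ output bits, and independent *marks*. Each $x$ of positive weight is marked with probability $w(x)/g(x)$. For a *scale* $k\in\{0,\dots,n\}$, let $Y_k$ be the set of Lemma 2 for
$$C_j=\{x:\text{the first }k+j\Delta\text{ bits of }h(x)\text{ are zero}\}.$$
Let $X_k$ be the set of marked elements of $Y_k$, and put $\mu_k=2^{-k}Z$.

Marks are generated only for listed configurations. The sets $Y_k$ and $X_k$ shrink as $k$ grows. The values of $h$ are uniform and pairwise independent, so
$$\Pr[x\in Y_k]=2^{-k}g(x),\qquad\Pr[x\in X_k]=2^{-k}w(x),$$
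and such events are independent for any two distinct configurations. Lemma 1 and Chebyshev's inequality give
$$\mathbb E|Y_k|\le2\lambda\mu_k,\qquad \operatorname{Var}|X_k|\le\mathbb E|X_k|=\mu_k,\qquad\Pr[X_k=\emptyset]\le1/\mu_k. \tag{2}$$

We can also draw a sketch conditioned on $x\in X_k$, for a known $x$ of positive weight. Draw $A$ and $c$, overwrite the first $k+j(x)\Delta$ bits of $c$ by those of $Ax$, and mark $x$. The membership probabilities of every other configuration are unchanged.

### 3.3 Project and Search: From Random Subsets to Samples

Algorithm 1 has three procedures. FINDSCALE looks for a scale with $\mu_k$ near 1. ATTEMPT tries to produce one exact sample using parity constraints. BATCH tries to produce $s$ samples from a single, more independent hash function. Their remaining parameters are defined below.

---

**Algorithm 1**

**procedure** FINDSCALE

1. Draw three sketches. Let $k$ be the largest scale at which one of their sets $Y_k$ is nonempty.
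2. Draw three fresh sketches and list their sets $Y_k$.
3. If one of their sets $X_k$ is nonempty, return the largest scale $k'$ at which one of their sets $X_{k'}$ is nonempty. (This needs no further queries.)
4. If $k=0$, return $0$. Otherwise set $k\leftarrow\max(0,k-\Delta)$ and go to step 2.

**procedure** ATTEMPT$(k)$

1. Draw a sketch and list $Y_k$. Fail if $X_k$ is empty.
2. Choose $x$ uniformly from $X_k$.
3. Return $x$ with probability $f/(6q(x))$, and fail otherwise.

**procedure** BATCH$(k)$

1. Draw the set $Y$ defined by (4) and list it. Fail as soon as more than $B$ elements are found.
2. Give each $x\in Y$ a Poisson$(\tau g(x))$ number of tokens, conditioned to be positive. Fail if there are more than $B$ tokens in total.
3. Keep each token at $x$ independently with probability $w(x)/g(x)$. Fail if fewer than $s$ are kept.
4. Shuffle the kept tokens and return the locations of the first $s$.

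---

**Lemma 3.** *FINDSCALE makes $O(N+\lambda^2+\log n)$ parity $K$-queries in expectation. Its output $\hat k$ satisfies $\mathbb E\mu_{\hat k}^2=O(1)$, and $\Pr[1/a\le\mu_{\hat k}\le a]\ge1/2$ for an absolute integer constant $a$.*

The proof is in the Appendix. The quantities used by ATTEMPT are
$$f=\mathbb E\Big[\frac1{1+|X_k|}\Big],\qquad q(x)=\mathbb E\Big[\frac1{|X_k|}\ \Big|\ x\in X_k\Big].$$
We never compute them. We use instead the following result of Nacu and Peres [14, Theorem 1], for which Huber [15] gives an efficient algorithm: *given a coin of unknown bias $\theta\in[0,5/12]$, one can simulate a coin of bias exactly $2\theta$, with an expected number of tosses bounded by an absolute constant.*

**Lemma 4.** *Fix any scale $k$ and write $\mu=\mu_k$. ATTEMPT$(k)$ can be implemented with $O((N+\lambda)(1+\mu)^2)$ expected parity $K$-queries. It returns each $x$ with probability exactly $\gamma_kp(x)$, where $\gamma_k\ge\mu/(6(1+\mu))$ does not depend on $x$.*

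*Proof.* Given $x\in X_k$, the expected number of other elements of $X_k$ is at most $\mu$. So Jensen's inequality gives $q(x)\ge1/(1+\mu)$, and likewise $f\ge1/(1+\mu)$. For $V=|X_k|$ we have the identity
$$\frac1{1+V}=\frac1{1+\mu}-\frac{V-\mu}{(1+\mu)^2}+\frac{(V-\mu)^2}{(1+\mu)^2(1+V)}.$$
Taking expectations and using (2),
$$f\le\frac2{1+\mu}\le2q(x). \tag{3}$$

To toss a coin of bias $f$, list a fresh sketch and report heads with probability $1/(1+|X_k|)$. A sketch conditioned on $x\in X_k$ gives a coin of bias $q(x)$ in the same way. Either toss costs at most $N+1+2\lambda\mu$ expected queries.

A *race* between coins of biases $u$ and $v$ repeatedly tosses one of the two, chosen uniformly, until heads appears. The first coin wins with probability $u/(u+v)$, and the expected number of tosses is $2/(u+v)$. Racing $f$ against $q(x)$ therefore gives a coin of bias
$$r=\frac f{f+q(x)}$$
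with at most $1+\mu$ expected tosses. By (3), $r\le2/3$. We now proceed in three steps.

* An equal mixture of an $r$-coin and a $1/6$-coin has bias at most $5/12$. Doubling and complementing it gives bias $5/6-r$.
* Racing a $1/6$-coin against this coin gives bias $1/(6(1-r))$, with at most six expected tosses.
* The conjunction with another $r$-coin has bias $r/(6(1-r))=f/(6q(x))$, as step 3 requires.

Every toss uses fresh randomness, so Wald's identity gives the cost bound. Finally, $x$ is returned with probability
$$2^{-k}w(x)\cdot q(x)\cdot\frac f{6q(x)}=\frac{\mu f}6\,p(x).\qquad∎$$

Thus a poor scale can make ATTEMPT slow, but cannot bias it.

For BATCH we need a fact about limited independence, proved in the Appendix. Write $[Y]_B=Y$ if $|Y|\le B$, and $[Y]_B=\bot$ otherwise.

**Lemma 5.** *Let $B\ge1$ be an integer, $0<\eta<1$, and $\kappa=65B+64\lceil\log(2/\eta)\rceil$. Let $Y$ and $Y^*$ be random subsets of a finite set with the same membership probabilities. Suppose memberships are $\kappa$-wise independent in $Y$ and fully independent in $Y^*$. Then $[Y]_B$ and $[Y^*]_B$ are within total variation distance $\eta$.*

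Given $\eta$, BATCH$(k)$ uses the parameters
$$\tau=8as2^{-k},\qquad B=64a^2\lambda s,\qquad b=n+\lceil\log(1/\eta)\rceil,\qquad\theta_j=1-e^{-\tau\lambda^{-j}}.$$
Identify $\mathcal X$ with a subset of $\mathbb F_{2^b}$. Let $h$ be a uniformly random polynomial of degree less than $\kappa$ over this field. Its values, read as integers in $[0,2^b)$, are uniform and $\kappa$-wise independent. Choose integers $2^b\ge H_0\ge\dots\ge H_m\ge0$ with $|H_j-2^b\theta_j|\le1$, and put
$$Y=\{x:w(x)>0,\ h(x)<H_{j(x)}\}. \tag{4}$$

**Lemma 6.** *BATCH$(k)$ makes at most $N+B+1$ $K$-queries. Its outcome is within total variation distance $2\eta$ of that of an ideal procedure with two properties. Conditioned on success, the ideal output has law $p^{\otimes s}$. If $1/a\le\mu_k\le a$, the ideal procedure succeeds with probability at least $1/2$.*

*Proof.* The query bound follows from the listing procedure of Lemma 2. In the ideal procedure, each $x$ of positive weight belongs to $Y$ independently with probability $\theta_{j(x)}$. The outcome depends on $Y$ only through $[Y]_B$. Passing to full independence therefore changes its law by at most $\eta$, by Lemma 5. Undoing the rounding of the $\theta_j$ changes it by at most $2^{n-b}\le\eta$.

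In the ideal procedure the token counts are independent Poisson$(\tau g(x))$ variables. The kept and discarded tokens thus form independent Poisson processes with intensities $\tau w$ and $\tau(g-w)$. Success depends only on their two totals. Given these totals, the shuffled kept tokens have independent locations with law $p$.

Suppose $1/a\le\mu_k\le a$. The expected number of tokens is at most $2\lambda\tau Z\le B/4$, so the number exceeds $B$ with probability at most $1/4$. The number kept is Poisson with mean $\tau Z\ge8s$. By Chebyshev's inequality it is below $s$ with probability at most $8/49$. ∎

### 3.4 Main Results: Exact Sampling and Batch Sampling

**Theorem 1.** *For every $s\ge1$ and $1\le K\le n$, there is an algorithm that, for every $w$ satisfying (1), outputs $s$ independent samples with law exactly $p$. It runs in expected time polynomial in $n$ and $s$, and its expected number of parity $K$-queries is*
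$$O\Big(\log n+\frac{sL}{\log(2L)}\Big).$$

*Proof.* Take $\Delta=\lceil\frac14\log(2L)\rceil$. Then $\lambda^2\le4\sqrt{2L}$, so $N+\lambda^2=O(L/\log(2L))$.

An *epoch* calls FINDSCALE once and then calls ATTEMPT$(\hat k)$ independently $24(1+a)s$ times. Repeat epochs until one has at least $s$ successes, and output its first $s$. By Lemma 4, given $\hat k$ and the set of successful attempts, their outputs are independent with law $p$. This proves exactness.

By Lemmas 3 and 4, an epoch costs $O(\log n+s(N+\lambda^2))$ expected queries. With probability at least $1/2$ we have $\mu_{\hat k}\ge1/a$. The number of successes is then binomial with mean at least $4s$, and by Chebyshev's inequality it is below $s$ with probability at most $4/9$. So the expected number of epochs is at most four, and Wald's identity gives the bound. The expected work per query is polynomial. ∎

**Theorem 2.** *For every $s\ge1$, $1\le K\le n$ and $0<\delta<1$, there is an algorithm that, for every $w$ satisfying (1), outputs each tuple $u\in\mathcal X^s$ with probability between $(1-\delta)p^{\otimes s}(u)$ and $(1+\delta)p^{\otimes s}(u)$. Its expected number of $K$-queries is*
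$$O\Big(\log n+s+\frac L{\log(2+L/s)}\Big),$$
*independently of $\delta$. Its expected time and the descriptions of its queries are polynomial in $n,s,\beta$ and $\log(1/\delta)$.*

*Proof.* Take $\Delta=\lceil\frac14\log(2+L/s)\rceil$ and $\eta=\delta2^{-s(n+2\beta)}/32$. An epoch calls FINDSCALE and then BATCH$(\hat k)$. Repeat until an epoch succeeds.

By Lemmas 3 and 6, an ideal epoch succeeds with probability at least $1/4$. A real epoch therefore succeeds with probability $\sigma\ge1/4-2\eta\ge1/8$. After conditioning on success, the real and ideal probabilities of any tuple differ by at most
$$4\eta/\sigma\le\delta2^{-s(n+2\beta)}.$$
Every positive value of $p$ is at least $2^{-n-2\beta}$, and configurations of weight zero are never output. This gives the multiplicative guarantee.

The expected number of queries is $O(\log n+N+s\lambda^2)$. We have $N\le3+L/\Delta$ and $\lambda^2\le4\sqrt{2+L/s}$. The stated bound follows because $\sqrt{2+z}=O(1+z/\log(2+z))$ for $z\ge0$. Finally, $B$, $b$ and $\kappa$ are polynomial in the stated parameters. ∎

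**Remark 1.** Neither theorem excludes a tail or conditions on a good estimate of $Z$. In the notation of [1, Theorem 1], our Theorem 1 has approximation factor $1$, tail mass $0$ and success probability $1$.

## 4 Lower Bounds

The lower bounds are for algorithms that access $w$ only as a black box, and they hold under generous rules. Computation is unlimited. The algorithm may evaluate $w$ at up to $2^{n/4}$ configurations for free. The oracle is *maximizing*: it returns a feasible configuration of largest weight, breaking ties lexicographically. In particular, a MAP query with side constraints is a single $1$-query. We assume that $n$ is sufficiently large.

### 4.1 Hard Instances

Fix an integer $1\le D\le4\log n$, and put $\ell=\lfloor n/(4D)\rfloor$ and $U=2^{n/4}$. Form disjoint *classes* $P_1,\dots,P_\ell$ as follows. Independently for each $x$, place $x$ in $P_i$ with probability $\pi_i=2^{iD-3n/4}$, and in no class with the remaining probability. Note that $\sum_i\pi_i\le2^{1-n/2}$.

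Call the classes *regular* if for every $i$:

* **(R1)** $\frac12U2^{iD}\le|P_i|\le2U2^{iD}$;
* **(R2)** every affine subspace $V$ with $|V|\pi_i\ge n^3$ contains more than $n^2$ elements of $P_i$.

There are at most $2^{n(n+1)}$ affine subspaces. Chernoff and union bounds therefore show that the classes are regular with probability $1-o(1)$.

Let $v_1,\dots,v_\ell\ge0$ be a sequence whose positive entries strictly decrease. It defines the instance with $w=v_i$ on $P_i$ and $w=0$ elsewhere. All weights used below have $O(n)$ bits.

**Lemma 7.** *Let $v$ be independent of the classes, and let $s\le2^{n/10}$. With probability $1-o(1)$, every configuration of positive weight that the algorithm evaluates or outputs was previously returned by the oracle.*

*Proof.* Fix $v$ and the algorithm's coins. Implement the oracle by scanning $i$ in increasing order and, for each $i$, scanning lexicographically the $x$ that would be feasible with weight $v_i$. Test whether $x\in P_i$, and stop at the first positive test. When a configuration that has not been returned is evaluated or output, test whether it lies in any class.

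Until a test of the second kind is positive, every test on an unreturned configuration has been negative. By independence across configurations, its conditional probability of lying in a class is at most $\sum_i\pi_i$. A union bound gives $(2^{n/4}+s)2^{1-n/2}=o(1)$. ∎

### 4.2 Arbitrary Constraints

**Theorem 3.** *Let $1\le K\le n$ and $1\le s\le2^{n/10}$. Suppose that for every $w$ an algorithm's output is within total variation distance $1/3$ of $p^{\otimes s}$. Then for some $w$ its expected number of $K$-queries is*
$$\Omega\Big(\log n+s+\frac L{\log(2+L/s)}\Big).$$

*Proof.* Let $Q$ bound the expected number of queries on all instances. Stop the algorithm if it tries to exceed $T=\lfloor20Q\rfloor$ queries, which happens with probability at most $0.05$. Answer evaluations of unreturned configurations by $0$, without consulting $w$. By Lemma 7, this changes the run with probability $o(1)$ on the random instances below.

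Consider an event that has probability at least $0.96-o(1)$ under ideal sampling. With probability at least
$$0.96-\tfrac13-0.05-o(1)>\tfrac12,$$
the modified algorithm realizes this event, and all its outputs of positive weight were returned by the oracle. We use this observation three times.

*The term $s$.* Take $D=8$, $v_1=1$ and all other $v_i=0$. By (R1), $s^2/|P_1|=o(1)$, so ideal samples are distinct elements of $P_1$ with probability $1-o(1)$. Each must be returned by a query. Hence $T\ge s$.

*The term $\log n$.* Take $D=8$ and $J$ uniform in $\{1,\dots,\ell\}$. Let $v_i=1+1/i$ for $i\le J$, and $v_i=0$ otherwise. By (R1), the total weight outside $P_J$ is at most $8/255$ times that of $P_J$. So $p(P_J)>0.96$, and the algorithm's first output lies in $P_J$ with probability above $1/2$.

Fix the classes and the coins. As $J$ varies, a query has at most two answers: its answer for $J=\ell$, or "none". Thus there are at most $2^T$ possible first outputs, each lying in at most one class. It follows that $2^T/\ell\ge1/2$.

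*The last term.* Take $D=\lceil\log(50(2+L/s))\rceil$. Let $\xi_1,\dots,\xi_\ell$ be independent bits of mean $1/K$. The *background* has $v_i=\xi_i2^{-iD}$. To obtain the actual instance, choose $J$ uniformly and replace $v_J$ by $2^{D-1-JD}$.

Under (R1), the class $P_J$ has total weight $Z_1\ge U2^{D-2}$. The remaining weight $Z_0$ satisfies $\mathbb EZ_0\le2U\ell/K\le UL/2$. Ideal samples all miss $P_J$ with probability $(Z_0/(Z_0+Z_1))^s\le Z_0/(sZ_1)$, whose expectation is at most $2L/(s2^D)\le0.04$. So with probability above $1/2$, the oracle returns an element of $P_J$.

Now fix the classes and the coins, and run the modified algorithm on the background. This run is independent of $J$. For a given query, call $i$ *eligible* if some element of $P_i$ would be feasible with weight $2^{-iD}$. The oracle can answer by *inspecting* the bits $\xi_i$ of eligible indices in increasing order, until it finds a $1$. Call $i$ *touched* if, during the run, either $\xi_i$ is inspected or some threshold lies in $[2^{-iD},2^{D-1-iD})$.

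These intervals are disjoint, so thresholds touch at most $KT$ indices. A bit inspected for the first time equals $1$ with conditional probability $1/K$, and each query finds at most one $1$. Hence the expected number of distinct inspected bits is at most $KT$. Therefore $J$ is touched with probability at most $2KT/\ell$.

Suppose $J$ is untouched. In every query of the background run, an element of $P_J$ is then feasible at its raised weight exactly when it would be feasible at weight $2^{-JD}$. Whenever $J$ is eligible, a heavier class supplies the answer, since $\xi_J$ is not inspected. By induction the actual run coincides with the background run, and it returns no element of $P_J$. We conclude that $2KT/\ell\ge1/2$, that is, $T=\Omega(L/D)$. ∎

The first two arguments do not involve $K$. So $\Omega(\log n+s)$ holds for embeddings of any size.

### 4.3 Parity Constraints

Theorem 2 shares one search among many samples, whereas Theorem 1 pays for each sample separately. This difference is forced. A heavy affine subspace can escape a sequence of parity queries with a probability that is small, but still far larger than the probability that $s$ correct samples all miss it.

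**Theorem 4.** *Let $1\le K\le n$ and $1\le s\le n/(16\log n)$. Suppose an algorithm makes only parity $K$-queries and, for every $w$, outputs a tuple whose law is pointwise at most $n^s\,p^{\otimes s}$. Then for some $w$ its expected number of queries is $\Omega(sL/\log n)$.*

The hypothesis covers exact samplers, and it even allows an error of a factor $n$ per sample.

*Proof.* Take $D=\lceil3\log n\rceil$, so that $2^D\ge n^3$ and $sD\le n/4$. Fix regular classes, and let $w$ be the instance with $v_i=2^{-iD}$ for all $i$. Then $Z\le2\ell U$. Let $Q$ be the expected number of queries on $w$, and put $T=\lfloor2Q\rfloor$. We may assume $T\le n^2$, since otherwise the claim holds. The *base run* is the run on $w$, stopped if it tries to exceed $T$ queries. It finishes with probability at least $1/2$, and its outputs then lie in the support of $w$.

*Step 1: a hidden subspace.* Independently of the base run, choose $j$ uniformly from $\{2,\dots,\ell\}$ and put
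$$k_j=\lceil3n/4\rceil-(j+2)D\ \ge\ n/2-2D.$$
Let $W_0$ be the common zero set of $k_j$ independent uniformly random affine functions $\mathbb F_2^n\to\mathbb F_2$. Let $\varphi$ be one more such function, and let $W=\{x\in W_0:\varphi(x)=0\}$. The set $W$ can be empty only if the linear parts of these functions are dependent. Hence
$$\Pr[W=\emptyset]\le\max_j2^{k_j+1-n}\le2^{-n/4}\le2^{-sD}. \tag{5}$$

Define $w'=\max(w,v_j)$ on $W$ and $w'=w$ elsewhere, with partition function $Z'$ and distribution $p'$. Let $S=\operatorname{supp}(w)\setminus W$. If $W$ is nonempty, then $Z'\ge v_j2^{n-k_j-1}\ge U2^{2D-2}$, and so
$$n\,p'(S)\le8n\ell\,2^{-2D}\le2^{-D}.$$
By hypothesis, for every $j$ and every nonempty $W$,
$$\Pr[\text{on }w'\text{, all outputs lie in }S]\le2^{-sD}. \tag{6}$$

*Step 2: what the subspace must avoid.* Each term $(t,C)$ of the base run has an underlying affine subspace $V$, from which at most $T\le n^2$ points were removed. Call the term *$j$-exposed* if $t<v_j$ and $C\cap P_{j-1}=\emptyset$. Let $\mathcal V$ consist of the subspaces of all $j$-exposed terms, together with the singletons of all evaluated or output configurations.

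Suppose $W$ avoids every member of $\mathcal V$. We claim that each query of the base run has the same answer on $w'$. If the query has a term with $t<v_j$ that is not exposed, then it has a feasible configuration of weight greater than $v_j$. The functions $w$ and $w'$ agree wherever either exceeds $v_j$, so the maximizing answer is the same. Otherwise every term has $t\ge v_j$ or avoids $W$, and the feasible configurations and their weights are unchanged.

Evaluations are also unchanged. So if the base run finishes, the run on $w'$ with the same coins has the same outputs, and they all lie in $S$. By (5) and (6),
$$\Pr[\text{the base run finishes and }W\text{ avoids }\mathcal V]\le2^{1-sD}. \tag{7}$$

*Step 3: the probability of avoiding it.* Choose an affine basis of each nonempty $V\cap W_0$ with $V\in\mathcal V$, and let $\rho$ be the total number of basis points. If $\varphi=1$ at all these points, then $W$ avoids $\mathcal V$. This condition is a system of $\rho$ linear equations in the coefficients of $\varphi$. It is consistent, because the constant function $1$ solves it. So, given the base run, $j$ and $W_0$, it holds with probability at least $2^{-\rho}$.

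An affine basis of $V\cap W_0$ has at most $\log(1+2|V\cap W_0|)$ points. By Jensen's inequality, its expected size over $W_0$ is at most $\log(1+2z_j)$, where $z_j=|V|2^{-k_j}$. The singletons therefore contribute at most $3(2^{n/4}+s)2^{2D-n/2}\le1$ to $\mathbb E\rho$.

Now fix one term. If it is $j$-exposed, (R2) gives $|V|\pi_{j-1}<n^3\le2^D$, and hence
$$z_j\le|V|\pi_{j-1}2^{3D}<2^{4D}.$$
The numbers $z_j$ form a geometric sequence of ratio $2^D$. At most four lie in $[1,2^{4D})$, and those below $1$ sum to at most $2$. Thus
$$\sum_{j:\ \text{the term is }j\text{-exposed}}\log(1+2z_j)\le4(4D+2)+6\le30D.$$
There are at most $KT$ terms, so
$$\mathbb E\rho\le\bar\rho:=1+\frac{30DKT}{\ell-1}.$$

By Markov's inequality, with probability at least $1/4$ the base run finishes and $\rho\le4\bar\rho$. The left side of (7) is therefore at least $2^{-4\bar\rho}/4$, which gives $4\bar\rho\ge sD-3$. For large $n$ we have $sD\ge14$, and so
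$$T\ge\frac{s(\ell-1)}{240K}=\Omega\Big(\frac{sL}{\log n}\Big).\qquad∎$$

**Remark 2.** Theorem 4 concerns the unconditional law of the output. It does not rule out cheaper parity samplers whose guarantee may fail on a preprocessing event of fixed probability, as in [1].

**Corollary 5.** *In the model of this section, the following hold.*

1. *One exact sample takes $\Theta(\log n+L/\log(2L))$ $K$-queries, with parity constraints or with arbitrary ones. In particular, $O(\log n)$ queries suffice if and only if $K=\Omega(n/(\log n\log\log n))$.*
2. *Fix $c,\delta\in(0,1)$, and let $K\le n^{1-c}$ and $s\le L^{1-c}$. Sampling from $p^{\otimes s}$ within a pointwise factor $1\pm\delta$ takes $\Theta(L/\log n)$ arbitrary $K$-queries, but $\Theta(sL/\log n)$ parity $K$-queries. Here the constants may depend on $c$.*

*Proof.* The normalization (1) costs one query to the maximizing oracle. Part 1 then follows from Theorems 1 and 3.

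In part 2, both $\log(2L)$ and $\log(2+L/s)$ are $\Theta(\log n)$, and $\log n+s=O(L/\log n)$. Theorems 1, 2 and 4 give the two upper bounds and the parity lower bound. A pointwise factor $1\pm\delta$ implies total variation distance at most $\delta/2<1/2$. The proof of Theorem 3 applies to this distance as well, with the success probability $1/2$ replaced by $0.4$. ∎

## 5 Conclusions

Weighted sampling by universal hashing needs neither a linear-size embedding nor a loss of accuracy. Parity constraints give an exact sample with $O(n/\log n)$ queries in the original variables, and with $O(\log n)$ queries after adding logarithmically many variables. For a single sample, the whole curve between these two points is optimal. For many samples, the optimal cost is $\Theta(\log n+s+L/\log(2+L/s))$, and parity constraints cannot in general attain it under a multiplicative guarantee. We leave open the precise cost of exact parity sampling for many samples when $K=n^{1-o(1)}$, or when $s$ is much larger than $n/\log n$.

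## A Appendix: Proofs

*Proof of Lemma 3.* Let $k_0$ be the scale found in step 1. It exists because, by (1), $Y_0$ contains a configuration of maximum weight.

*Cost of step 1.* By Lemma 2, the three sketches give $3N$ queries at each scale, and their feasible sets shrink as the scale grows. Let $e_i\in\{0,\dots,n+1\}$ be the number of scales at which the $i$-th query is feasible. One query compares $e_i$ with any given integer, and $k_0=\max_ie_i-1$. We find this maximum with $O(N+\log n)$ expected comparisons. A bound of this form is due to [13]; here is a short randomized argument.

Maintain a set $\mathcal A$ of indices containing a maximizer, and an integer interval $I$ containing the maximum, with $|I|$ a power of two. Initially $|\mathcal A|=3N$ and $|I|=O(n)$. While $|I|>1$, put $r=|\mathcal A|$ and do the following.

* Choose $i\in\mathcal A$ uniformly. Bisect a copy of $I$ by comparisons with $e_i$, either $r$ times or until one point remains. The resulting interval $[l,u]$ satisfies $e_i\le u$ and $\max e\ge l$.
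* Compare every member of $\mathcal A$ with $u$. If none exceeds it, replace $I$ by $[l,u]$. Otherwise keep in $\mathcal A$ only the members that exceed it.

An iteration costs at most $2r$ comparisons. Let $\Phi=|\mathcal A|+\log|I|$ while the loop runs, and $\Phi=0$ afterwards. This quantity never increases. With probability at least $1/2$, at most $r/2$ members of $\mathcal A$ have values above $e_i$, and then either outcome lowers $\Phi$ by at least $r/2$. So the expected total cost is at most eight times the initial value of $\Phi$, which is $O(N+\log n)$.

*Number of rounds.* A *round* is one execution of steps 2–4. From (2),
$$\Pr[k_0\ge k]\le6\lambda\mu_k,\qquad\Pr[k_0\le k]\le(2/\mu_k)^3. \tag{8}$$
For $k<n$, the second bound holds because three independent sets $Y_{k+1}\supseteq X_{k+1}$ must be empty. For $k=n$ it is trivial, as $\mu_n\le1$.

The first bound gives $\mathbb E(k_0-\log Z+1)^+\le\Delta+O(1)$. At most $2+(k_0-\log Z+1)^+/\Delta$ rounds take place at scales with $\mu_k<2$. By (2), a round with $\mu_k\ge2$ is the last with conditional probability at least $7/8$. Hence the number $R$ of rounds satisfies $\mathbb ER=O(1)$.

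*Cost of the rounds.* If scale $k$ is visited and $k\ne k_0$, then the first round at a scale at most $k+\Delta$ found no marked element. This has probability at most $(\lambda/\mu_k)^3$. Together with (8), scale $k$ is visited with probability at most $2(\lambda/\mu_k)^3$. Each round uses fresh sketches, so the expected number of listed configurations is at most
$$\sum_k6\lambda\mu_k\min\{1,\,2(\lambda/\mu_k)^3\}=O(\lambda^2).$$
Here we split the sum at $\mu_k=\lambda$ into two geometric series. The rounds make $3NR$ other queries. This proves the query bound.

*Quality of the output.* Suppose $\hat k\le k<n$. Then some round has scale at most $k+1$. In the first such round all three sets $X_{k+1}$ are empty, since otherwise that round would return at least $k+1$. Thus $\Pr[\hat k\le k]\le(2/\mu_k)^3$, and this is again trivial for $k=n$. It follows that $\Pr[\mu_{\hat k}\ge u]\le8/u^3$ for all $u>0$. In particular, $\mathbb E\mu_{\hat k}^2=O(1)$.

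If $\hat k\ge k\ge1$, then some round drew a sketch with $X_k\ne\emptyset$. This has probability at most $3\mu_k\,\mathbb ER$. Since $\mu_0>1/2$, we obtain $\Pr[\mu_{\hat k}\le u]=O(u)$ for $u\le1/2$. For a sufficiently large absolute integer $a$, the events $\mu_{\hat k}>a$ and $\mu_{\hat k}<1/a$ therefore each have probability at most $1/4$. ∎

*Proof of Lemma 5.* Let $\alpha_x$ be the membership probabilities and $\nu=\sum_x\alpha_x$. Put $\nu_0=8(B+\lceil\log(2/\eta)\rceil)$ and $r=8\nu_0$, so that $\kappa=B+r$.

First suppose $\nu\le\nu_0$, and fix a set $S$ with $|S|\le B$. Expand $\Pr[Y=S]$ by inclusion–exclusion over the elements outside $S$. By the Bonferroni inequalities, it lies between the partial sums of orders $r-1$ and $r$. These sums involve at most $\kappa$ memberships at a time, so they are the same for $Y$ and $Y^*$. They differ from each other by at most $(\nu^r/r!)\prod_{x\in S}\alpha_x$. Since $\sum_S\prod_{x\in S}\alpha_x\le e^\nu$,
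$$\sum_{|S|\le B}\big|\Pr[Y=S]-\Pr[Y^*=S]\big|\le\frac{e^\nu\nu^r}{r!}\le e^{\nu_0}(e/8)^{8\nu_0}\le2^{-\nu_0}\le\eta/2.$$
The left side bounds the total variation distance between $[Y]_B$ and $[Y^*]_B$.

Now suppose $\nu>\nu_0$. Choose a subset $E$ of the ground set with $\sum_{x\in E}\alpha_x\in(\nu_0-1,\nu_0]$. As $B\le(\nu_0-1)/2$, the Chernoff bound gives
$$\Pr[|Y^*\cap E|\le B]\le e^{-(\nu_0-1)/8}\le\eta/2.$$
The first case, applied to $E$, gives $\Pr[|Y\cap E|\le B]\le\eta$. So $[Y]_B$ and $[Y^*]_B$ each equal $\bot$ with probability at least $1-\eta$, and their distance is at most $\eta$. ∎
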